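# On the Computation of Equilibrium Prices with Gross Substitutes and Production

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In 1936 Abraham Wald drew attention to two conditions on market demand, now called the weak axiom of revealed preference and gross substitutability. He used the first in a model of production and the second in a model of exchange. In exchange, gross substitutability has since been shown to give uniqueness, stability [1], and rapid computation [5]. This paper determines how much of the computational advantage survives when production is described by an arbitrary activity analysis matrix.

The model is that of Scarf [14], who mentioned gross substitutability as the kind of restriction that might make a gradient method succeed. There are $n\ge 3$ commodities. Market demand less the initial stock is denoted by $z(\pi)$. It is continuously differentiable at positive prices, is homogeneous of degree zero, and obeys Walras's law $\pi\cdot z(\pi)=0$. The matrix $A$ has $n$ disposal columns and $m\ge1$ productive columns, with inputs entered negatively. Two assumptions, involving a constant $K\ge1$, are made throughout.

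**Demand Assumption.** At all positive prices,
$$\frac1K\le \pi_i\frac{\partial z_i}{\partial \pi_j}\le K\qquad\text{for } i\ne j .$$

**Production Assumption.** There is a price vector $\pi^0$, with entries in $[1,K]$, at which every activity makes a loss.

The first is a uniform version of strict gross substitutability. It holds, for some $K$, whenever the consumers are Cobb–Douglas with positive shares and endowments. The second is a quantitative form of Scarf's requirement that feasible activity levels be bounded.

An *$\varepsilon$-equilibrium* consists of positive prices $\pi$ and activity levels $x\ge0$ such that:

1. Markets clear to within $\varepsilon$, that is, $|z(\pi)-Ax|\le\varepsilon$.
2. Profit is maximized exactly, that is, $\pi A\le0$ and $\pi Ax=0$.

An algorithm is given $A$, $K$ and $\varepsilon$, and learns about demand by evaluating $z$ at prices of its choice. It may randomize, but its answer must always be correct. Its cost is the expected number of evaluations for the least favorable demand function.

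We shall show that, for fixed $n$, $m$ and $K$, the problem is no harder than a fixed point problem of dimension
$$d=\min\{m,\lfloor n/2\rfloor\}-1,$$
although the price simplex has dimension $n-1$. When $d\ge2$ and $K$ is large, the least possible cost is of exact order $\varepsilon^{1-d}$. When $d\le1$ it is $O(\log^2(1/\varepsilon))$. If the number of activities is unrestricted, the same statements hold with $n-3$ in place of $d$. Gross substitutability thus removes about half of the dimensions for any given technology, but only two uniformly over all technologies.

| Commodities | Arbitrary Lipschitz demand | Our assumptions, $m$ unrestricted | Our assumptions, fixed $m\ge n/2$ |
|---|---|---|---|
| 4 | $\varepsilon^{-2}$ | at most $\log^2(1/\varepsilon)$ | at most $\log^2(1/\varepsilon)$ |
| 5 | $\varepsilon^{-3}$ | $\varepsilon^{-1}$ | at most $\log^2(1/\varepsilon)$ |
| 6 | $\varepsilon^{-4}$ | $\varepsilon^{-2}$ | $\varepsilon^{-1}$ |
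| 20 | $\varepsilon^{-18}$ | $\varepsilon^{-16}$ | $\varepsilon^{-8}$ |

The numbers $d$ and $n-3$ are also the largest possible dimensions of the set of equilibrium prices, for activity matrices and for general convex cones respectively.

The second column of the table is the known complexity of fixed point computation, from the work of Hirsch, Papadimitriou and Vavasis [7], Chen and Deng [3], and Chen and Teng [4]. The closest work on the remaining columns is qualitative. Kehoe and Mas-Colell [11] showed that with three commodities gross substitutability implies the weak axiom. Kehoe [10] exhibited a Cobb–Douglas economy with four commodities and two productive activities that has three equilibria. When the number of commodities grows, certain production economies are solvable by convex programming [8], while others are PPAD-complete [6]. I know of no earlier bound on the cost, or on the dimension of the equilibrium set, that draws an advantage from gross substitutability for a general technology with more than three commodities.

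Section 2 isolates the two consequences of gross substitutability that we need. Section 3 uses them to show that approximate equilibria occupy a thin set, and states the main theorem. Section 4 gives the algorithm. The examples of Section 5 show that the exponents cannot be lowered, and that the difficulty disappears when each activity has a single input.

## 2. Preparing the Problem

We write $|\cdot|$ for the Euclidean norm, $\mathbf 1$ for a vector of ones, $a\circ b$ for the coordinatewise product, and $\hat z$ for the first $n-1$ coordinates of $z$. The letters $C$ and $c$ stand for positive constants depending only on $n$ and $K$.

Let $Y=\{Ax:x\ge0\}$. Except where $m$ is mentioned, the lemmas of Sections 2 and 3 apply to any closed convex cone $Y$ that contains the negative orthant and has $\pi^0\cdot y<0$ for its nonzero members.

Let $f_i(\pi)=\pi_iz_i(\pi)$. The function $f$ is homogeneous of degree one, its coordinates sum to zero, and its cross derivatives lie in $[1/K,K]$. Conversely, any such function defines an admissible demand. Since $\partial f_i/\partial\pi_i\ge-(n-1)K$, Euler's formula gives
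$$z_i(\pi)\ \ge\ \frac{\max_j\pi_j}{K\pi_i}-nK. \tag{1}$$

Take the last commodity as numéraire, write $\pi=(q,1)$, and put $R=2n^2K^3$. Let $P$ be the set of $q\in[1/R,R]^{n-1}$ at which no activity is profitable. This compact convex set contains the normalization of $\pi^0$.

For $u\in\mathbb R^{n-1}$, let $q$ be the point of $P$ nearest to $u$, and define
$$\pi(u)=(q,1),\qquad y(u)=\bigl(u-q,\,-q\cdot(u-q)\bigr),\qquad F(u)=u-q-\hat z(\pi(u)).$$
The map $F$ is the normal map of the problem [13]. Because $u-q$ is normal to $P$ at $q$,
$$\pi(u)\cdot y(u)=0,\qquad (q',1)\cdot y(u)\le0\quad\text{for all } q'\in P. \tag{2}$$
Walras's law gives $y(u)-z(\pi(u))=(F(u),-q\cdot F(u))$. Moreover, $F$ has a Lipschitz constant $L$, and $|F(u)-u|\le B$. The numbers $L$ and $B$ may be taken to be explicit polynomials in $n$ and $K$.

**Lemma 1.** *There is $\delta_0>0$, depending only on $n$ and $K$, such that $|F(u)|\le\delta_0$ implies that $y(u)\in Y$ and that $\pi(u)$ and $y(u)$ form a $C|F(u)|$-equilibrium. Every exact equilibrium arises from a zero of $F$.*

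*Proof.* If $\pi^0\cdot z(\pi)\le1$, then (1) shows that the ratio of any two prices is at most $K+n^2K^3<R$. By (2), $\pi^0\cdot y(u)\le0$, so this observation applies to $\pi(u)$ when $|F(u)|$ is small. The artificial bounds $1/R$ and $R$ are then slack. By convexity, $y(u)$ has nonpositive value at every price vector in the polar cone of $Y$, and so it belongs to $Y$.

At an exact equilibrium $\pi^0\cdot z(\pi)\le 0$. Hence $q\in P$, and $\hat z(\pi)$ is normal to $P$ at $q$. The point $u=q+\hat z(\pi)$ is then a zero of $F$. ∎

The next lemma contains the economic substance of the argument. Its first part is an infinitesimal form of the observation in [11]. Its second part says that no change of relative prices of the kind considered can merely rescale the vector of net trades.

**Lemma 2.** *Let $M$ be a square matrix with positive off-diagonal entries and $M\mathbf 1=0$, and let $b=-M^{\mathsf T}\mathbf 1$. Suppose that $v$ is a nonconstant vector with $b\cdot v=0$ and $v\cdot Mv\ge0$. Then*

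*(i) the coordinates of $v$ take at least four distinct values;*

*(ii) $b\ne0$, and $Mv$ is not a multiple of $b$.*

*Proof.* The number $(Mv)_i=\sum_{j\ne i}M_{ij}(v_j-v_i)$ is negative where $v_i$ is largest and positive where $v_i$ is smallest. Since $b\cdot v=0$, adding a constant to $v$ does not change $v\cdot Mv$. If $v$ took at most three values, we could therefore arrange that every coordinate is a positive maximum, a negative minimum, or zero. This would give $v\cdot Mv<0$, and (i) follows.

The identity
$$2\,v\cdot Mv=-\sum_{i\ne j}M_{ij}(v_i-v_j)^2-\sum_j b_jv_j^2$$
shows that $b\neq0$. By the Perron–Frobenius theorem there is a positive vector $\mu$ with $\mu^{\mathsf T}M=0$. It is not constant, since $b\ne0$. The inequality $t-1>\log t$ for $t\ne1$ now yields
$$-\mu\cdot b=\sum_{i\ne j}\mu_iM_{ij}\Bigl(\frac{\mu_j}{\mu_i}-1\Bigr)>\sum_{i\ne j}\mu_iM_{ij}\log\frac{\mu_j}{\mu_i}=\mu^{\mathsf T}M\log\mu=0 .$$
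If $Mv=sb$, multiplication by $\mu$ gives $s=0$. But $Mv$ has a negative coordinate. ∎

To apply this lemma, let $E_\delta=\{u:|F(u)|\le\delta\}$.

**Lemma 3.** *Consider a sequence of economies with the same $n$ and $K$. In each, take a number $\delta$ and two points of $E_\delta$, with prices $\pi\ne\pi'$ and plans $y,y'$. Put $v_i=(\pi_i'-\pi_i)/\pi_i$. If $|v|\to0$ and $\delta/|v|\to0$, then along a subsequence*
$$\pi\to\pi^\infty,\qquad \frac v{|v|}\to v^\infty,\qquad \pi\circ y\to b,\qquad \frac{\pi\circ(y'-y)}{|v|}\to Mv^\infty,$$
*where $M$, $b$ and $v^\infty$ satisfy the hypotheses of Lemma 2.*

*Proof.* On $P$, the matrix with entries $\pi_i\pi_j\,\partial z_i/\partial\pi_j$ has off-diagonal entries between $1/(KR)$ and $KR$. Its row sums vanish by homogeneity. Its $j$th column sum is $-\pi_jz_j$ by Walras's law. If $\bar M$ is its average over the segment from $\pi$ to $\pi'$, then
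$$\pi\circ\bigl(z(\pi')-z(\pi)\bigr)=\bar Mv+O(|v|^2),\qquad \pi\circ z(\pi)=-\bar M^{\mathsf T}\mathbf 1+O(|v|).$$
Pass to a subsequence on which $\pi$, $v/|v|$ and $\bar M$ converge. The stated limits follow, because $y$ and $y'$ are within $C\delta$ of $z(\pi)$ and $z(\pi')$. The unit vector $v^\infty$ is nonconstant, since its last coordinate is zero.

By (2),
$$v\cdot(\pi\circ y)\ \le\ 0\ \le\ v\cdot(\pi\circ y').$$
Division by $|v|$ gives $b\cdot v^\infty=0$ in the limit. Subtracting the left side from the right and dividing by $|v|^2$ gives $v^\infty\cdot Mv^\infty\ge0$. ∎

## 3. The Main Theorem

We need a measure of the size of the set of approximate equilibria that is valid at all scales.

**Definition.** The map $F$ is *$(D,H)$-thin* if, for all $r,\delta>0$, the part of $E_\delta$ in any ball of radius $r$ can be covered by $H(1+r/\delta)^D$ balls of radius $\delta$.

**Lemma 4.** *The map $F$ is $(n-3,\,C)$-thin. If there are $m$ productive activities, it is also $(d,\,C(m+1)^{n-1})$-thin, where $d=\min\{m,\lfloor n/2\rfloor\}-1$.*

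*Proof.* The set $E_\delta$ lies in a ball of radius $B+\delta$. It therefore suffices to treat $\delta\le r\le r_0$, for a constant $r_0\le\delta_0$ of our choosing.

We shall divide the points of $E_\delta$ in the given ball into classes. On each class we find a $C$-Lipschitz map $\theta$, into a space of dimension at most $D$, such that
$$|\pi(u)-\pi(u')|\le C\bigl(|\theta(u)-\theta(u')|+\delta\bigr). \tag{3}$$
Since $u=q+\hat z+F(u)$, the same estimate then holds for $|u-u'|$. The values of $\theta$ can be divided into $C(1+r/\delta)^D$ sets of diameter $\delta$, and the preimage of each has diameter at most $C\delta$. This gives the required covering.

For the first assertion, use a single class and $\theta=(\pi_3,\dots,\pi_{n-1})$. Suppose that no choice of $r_0$ and $C$ makes (3) true in all economies. Taking counterexamples with $r_0\to0$ and $C\to\infty$, we obtain a sequence as in Lemma 3 for which
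$$|\theta(u)-\theta(u')|/|v|\to0. \tag{4}$$
Then $v^\infty_3=\dots=v^\infty_n=0$, contrary to Lemma 2(i).

For the second assertion, classify the points by the subspace $S$ spanned by the productive activities that break even at $\pi(u)$. There are at most $(m+1)^{n-1}$ classes. Within a class, $\pi(u)$ is orthogonal to $S$, and $y(u)\in S$ by Lemma 1.

If $\dim S\ge d+2$, then $m>d+1$, so that $d=\lfloor n/2\rfloor-1$ and $n\le2d+3$. The normalized prices lie in an affine space of dimension $n-1-\dim S\le d$, and we take $\theta=\pi$.

If $\dim S\le d+1$, choose a point $u^0$ of the class and a line $\ell\subset S$ through the origin containing $y(u^0)$. (If $S=\{0\}$, take $\ell=\{0\}$.) Let $\theta(u)$ be the component of $y(u)$ orthogonal to $\ell$. It lies in a space of dimension at most $d$.

If (3) failed, we should again obtain a sequence as in Lemma 3, satisfying (4) and with $r\to0$. By Lemma 2(ii), $b\ne0$. Since $|y(u^0)-y(u)|\le Cr$, the lines $\ell$ converge to the line through $(b_i/\pi_i^\infty)_i$. By (4), the limit of $(y'-y)/|v|$ lies on this line. Thus $Mv^\infty$ is a multiple of $b$, contrary to Lemma 2(ii). ∎

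The second assertion has a simple interpretation. When many activities break even, prices have little freedom. When few break even, quantities have little freedom, and the proportions among the quantities locally determine the prices.

For $0<\varepsilon\le\frac12$, put
$$W_0(\varepsilon)=\log(1/\varepsilon),\qquad W_1(\varepsilon)=\log^2(1/\varepsilon),\qquad W_D(\varepsilon)=\varepsilon^{1-D}\quad(D\ge2).$$

**Theorem 1.** *Let the Demand and Production Assumptions hold, and let $d=\min\{m,\lfloor n/2\rfloor\}-1$.*

*(a) A single randomized algorithm finds an $\varepsilon$-equilibrium with an expected number of evaluations at most*
$$C\min\bigl\{(m+1)^{n-1}W_d(\varepsilon),\ W_{n-3}(\varepsilon)\bigr\}.$$

*(b) Let $K$ be sufficiently large in terms of $n$, and let $\varepsilon$ be sufficiently small. If $d\ge2$, there is a technology with at most $m$ productive activities, independent of $\varepsilon$, for which every algorithm has cost at least $c\,\varepsilon^{1-d}$. If $n\ge5$, there is a technology with $O(\varepsilon^{3-n})$ activities for which every algorithm has cost at least $c\,\varepsilon^{4-n}$.*

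*(c) The set of normalized equilibrium prices has upper box dimension at most $d$. For a general convex cone $Y$ it has upper box dimension at most $n-3$. For $K$ sufficiently large both bounds are attained. Indeed, if $d\ge1$, every nonempty compact subset of $\mathbb R^d$ is projectively equivalent to the equilibrium set of an economy with $n$ commodities and $d+1$ productive activities.*

The upper bounds in (c) follow at once from Lemmas 1 and 4. Part (a) is proved in the next section, and the remaining statements in Section 5.

## 4. The Algorithm

The algorithm keeps a box in $\mathbb R^{n-1}$ on which $F$ has nonzero topological degree, and repeatedly cuts it in two. Bisection guided by the degree, with the degree computed from signs, is an established method [9, 3]. Bounding the cost of adaptive refinement by the size of the set of approximate solutions is familiar in Lipschitz optimization [2]. Here we place the cuts at random, so that they meet a thin set in one dimension fewer.

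A closed cell carries the *label* $+i$ if $F_i$ is known to be positive throughout it, and $-i$ if $F_i$ is known to be negative throughout it.

**Lemma 5.** *If the boundary of a box is covered by finitely many labeled rectangular cells, the degree of $F$ on the box can be computed without further evaluations.*

*Proof.* Divide the boundary by all the coordinate hyperplanes that bound any of the cells. Every face of the resulting grid, of any dimension, lies in a labeled cell. Assign to its barycenter the vector $\pm e_i$ corresponding to one such label. Extend this assignment linearly over the barycentric subdivision, obtaining a map $G$.

A boundary point $u$ lies in the relative interior of a simplex determined by a chain of faces. All the labels in the chain are valid on its smallest face, so no two of them are opposite. If the largest face has the label $\pm i$, then $\pm F_i(u)$ and $\pm G_i(u)$ are both positive. The linear homotopy from $F$ to $G$ therefore has no zero on the boundary. The degree of $F$ is thus that of the explicit piecewise linear map $G$. ∎

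Choose $\delta=c\varepsilon$ so that, by Lemma 1, any point of $E_\delta$ yields an $\varepsilon$-equilibrium. Begin with the cube $[-2B,2B]^{n-1}$. Its facet $u_i=\pm2B$ carries the label $\pm i$, and the degree is one. Then repeat the following steps.

1. Select a longest side of the current box. Choose a point uniformly from its middle third, and erect a wall through this point, perpendicular to that side.
2. Treat the wall as a single cell. To process a cell, evaluate $F$ at its center. If $|F|\le\delta$, stop. If some $|F_i|$ exceeds $L$ times the diameter of the cell, label the cell accordingly. Otherwise halve all of its sides and process the resulting cells.
3. When the whole wall is labeled, compute the degree on the two parts of the box. Retain a part on which it is nonzero.

Step 3 is possible because the degree is additive.

Let $r$ be the longest side of the current box. By induction, every side is at least $r/3$. After at most $n-1$ cuts, $r$ falls to at most two thirds of its value. The box always contains a zero of $F$, so the algorithm stops no later than the first cut at which the diameter of the box is at most $\delta/L$.

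To count the evaluations on one wall, condition on the current box. A cell obtained by $j$ halvings is divided again only if, at its center,
$$\delta<|F|\le\delta_j,\qquad\text{where }\ \delta_j=nLr2^{-j}.$$
Only the values $j\le\log_2(nLr/\delta)$ therefore occur.

Suppose that $F$ is $(D,H)$-thin. Before the wall is chosen, cover the part of $E_{\delta_j}$ in the box by $CH2^{jD}$ balls of radius $\delta_j$. Each ball meets the wall with probability at most $C2^{-j}$. It contains at most $C$ centers of cells of generation $j$, since these centers are at least $r2^{-j}/3$ apart. The expected number of evaluations on the wall is consequently at most
$$1+CH\sum_{0\le j\le\log_2(nLr/\delta)}2^{j(D-1)} .$$

For $D\ge2$ this is at most $1+CH(r/\delta)^{D-1}$. For $D=1$ it is at most $CH\log(1/\varepsilon)$, and for $D=0$ it is at most $CH$. There are $O(\log(1/\varepsilon))$ walls, and $r$ decreases geometrically, so the total is at most $CH\,W_D(\varepsilon)$. Lemma 4 now gives part (a) of the theorem. ∎

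The algorithm need not be told $D$ or $H$. For fixed $n$ its remaining arithmetic, which consists of projections, degree computations and the recovery of activity levels, is polynomial in $m$ and the number of evaluations.

## 5. Some Examples

Our first two examples embed a fixed point problem in an economy. Call a continuously differentiable map $g:\mathbb R^D\to\mathbb R^D$ a *test field* if it and its derivative have norm at most one, and
$$\tau_j\,g_j(\tau)\le0\qquad\text{whenever }|\tau_j|\ge1. \tag{5}$$

**Lemma 6.** *For fixed $D\ge2$, a randomized algorithm that finds a point with $|g|\le\varepsilon$ for every test field must make $\Omega(\varepsilon^{1-D})$ evaluations in expectation on some test field.*

*Proof.* We use the following theorem of Chen and Teng [4]. Let $\varphi$ map the grid $\{1,\dots,N\}^D$ to $\{0,\pm e_1,\dots,\pm e_D\}$. Suppose that $a+\varphi(a)$ always lies in the grid, and that points differing by at most one in every coordinate never receive opposite nonzero values. Then finding a zero of $\varphi$ requires $\Omega(N^{D-1})$ queries in expectation, in the worst case.

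Space the grid evenly in $[-1,1]^D$, with its extreme points on the boundary. Take a smooth partition of unity $\beta_1,\dots,\beta_N$ on the line, with derivatives $O(N)$. Choose it so that at most two consecutive members are nonzero at any point, with $\beta_1=1$ on $(-\infty,-1]$ and $\beta_N=1$ on $[1,\infty)$. For a small constant $c$,
$$g(\tau)=\frac cN\sum_a\varphi(a)\prod_j\beta_{a_j}(\tau_j)$$
is a test field. Each of its values involves at most $2^D$ grid points, whose contributions do not cancel. Unless one of these points is a zero of $\varphi$, we have $\sum_j|g_j(\tau)|=c/N$. Taking $N$ to be a small multiple of $1/\varepsilon$ proves the lemma. ∎

### Fixed coefficients

The first example has a technology of the Walras–Cassel type studied by Wald. Let $d\ge1$ and $k=d+1$, so that $k\le m$ and $2k\le n$. There are $k$ factors with prices $q$, there are $k$ products with prices $p$, and the remaining commodities take no part in production. A unit of product $i$ requires $T_{ij}$ units of factor $j$, where
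$$T=\tfrac12I+\tfrac1{2k}\mathbf 1\mathbf 1^{\mathsf T}.$$
Every activity makes a loss when the factors cost 2 and all other commodities cost 1.

Let $\bar q$ be the mean factor price, and let $0<\eta<1/n$. We begin with a linear value function $f^0$. Every commodity $l$ receives the term $\eta(\sum_j\pi_j-n\pi_l)$. Product $i$ receives in addition $q_i+n\eta\bar q$, and factor $j$ receives in addition $-(1+n\eta)q_j$. The coordinates sum to zero, and all cross derivatives are at least $\eta$. We shall alter only the factor coordinates, by adding a function of $q$.

Put $\pi(q)=(q,\,Tq,\,\bar q\mathbf 1)$. The value of the excess demand for factors, including their use in production, is
$$\Phi(q)=q\circ\bigl(z_{\rm factors}+T\,z_{\rm products}\bigr)\quad\text{at the prices }\pi(q).$$
Its coordinates sum to zero. Let $\Phi^0$ be this function for the demand $f^0$, and let $Q$ be its derivative at $\mathbf 1$. We have $\Phi^0(\mathbf 1)=Q\mathbf 1=0$.

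When $\eta=0$, we have $\Phi^0(q)=-q+q\circ T(q/Tq)$, the quotient being coordinatewise. In that case $Q=T-T^2$, whose off-diagonal entries equal $-1/(4k)$. Fix $\eta>0$ so small that these entries remain negative. The factors are then gross complements in derived demand, and we can cancel this effect by adding substitution among them.

For a small $\rho>0$, use the coordinates $\tau_j=(q_j/q_k-1)/\rho$, for $j<k$. Let $\chi(\tau)$ be a smooth cutoff equal to one on $[-2,2]^d$ and to zero outside $[-3,3]^d$. Let $\sigma$ be a continuously differentiable nonincreasing function on $[0,\infty)$ that vanishes exactly on $[1-\rho,1+\rho]$, is concave on $[1,\infty)$, and is affine on $[2,\infty)$. Given a test field $g$, define
$$G_j(q)=q_k\,\chi(\tau)g_j(\tau),\qquad S_j(q)=q_k\,\sigma(q_j/q_k)\qquad(j<k),$$
and choose $G_k$ and $S_k$ so that the coordinates of each vector sum to zero. To the factor coordinates of $f^0$ add
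$$-Qq-\chi(\tau)\bigl(\Phi^0(q)-Qq\bigr)+\gamma G(q)+\Lambda S(q).$$

The first term has positive cross derivatives. The derivatives of the second are $O(\rho)$, and those of the third are $O(\gamma/\rho)$. Choose $\rho$, and then $\gamma$, so small that the first term dominates. The cross derivatives of $S$ are zero, $-\sigma'(t)$, or $\sigma(t)-t\sigma'(t)$, all of which are nonnegative and bounded. For every $\Lambda\ge0$, the Demand Assumption therefore holds with a constant independent of $g$. We now have
$$\Phi=(1-\chi)(\Phi^0-Qq)+\gamma G+\Lambda S .$$

If $\max_j|\tau_j|\ge2$, then $|S(q)|\ge c|q|$, and we fix $\Lambda$ so large that $|\Phi(q)|\ge|q|$ there. Elsewhere,
$$\Phi_j(q)/q_k=\gamma g_j(\tau)+\Lambda\sigma(q_j/q_k)\qquad(j<k). \tag{6}$$
By (5), the two terms on the right never have opposite signs. It follows that $\Phi$ vanishes exactly at the zeros of $g$ in $[-1,1]^d$. It also follows, for small $\varepsilon$, that $|\Phi(q)|\le C\varepsilon|q|$ implies $|g(\tau)|=O(\varepsilon)$.

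It remains to connect $\Phi$ with the equilibria. At prices allowing no profit we have $p_i\le(q_i+\bar q)/2$, and so the excess demand for each product is at least $\eta$. In an $\varepsilon$-equilibrium with $\varepsilon<\eta$, every product is therefore produced, and $p=Tq$.

The markets for the commodities outside production force their prices to be within $O(\varepsilon|\pi|)$ of the mean of all prices, and hence of $\bar q$. Thus $\pi=\pi(q)+O(\varepsilon|q|)$. Since $f$ is Lipschitz and $p_i\ge\bar q/2$, the factor and product markets give $|\Phi(q)|\le C\varepsilon|q|$. Conversely, if $\Phi(q)=0$, then $\pi(q)$ is an equilibrium, with activity levels equal to the excess demands for products.

One evaluation of demand requires at most one evaluation of $g$. Lemma 6 therefore proves the first statement of (b).

For (c), scale the given compact set $X$ into $(-1,1)^d$ and choose $\tau^0\in X$. Let $\psi\ge0$ be a smooth function, bounded together with its gradient, whose zero set is $X$. A small multiple of
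$$\psi(\tau)\,\frac{\tau^0-\tau}{\sqrt{1+|\tau|^2}}$$
is a test field with zero set $X$. This proves the last statement of (c). Mas-Colell [12] obtained arbitrary compact equilibrium sets in exchange economies, where gross substitutability would exclude them.

The example also bears on gradient methods. Take three factors and three products. Let $g$ be a small multiple of $\bigl((1-4|\tau|^2)\tau+\tau^\perp\bigr)/(1+|\tau|^2)^{3/2}$, where $\tau^\perp=(-\tau_2,\tau_1)$. The equilibrium is then unique. If products are priced at cost and the first two factor prices move with their excess demands, (6) shows that it repels every other nearby trajectory.

### A curved technology

Now let $n\ge4$ and $D=n-3$, and return to the notation $\pi=(q,1)$. Consider the matrix and subspace
$$J^0=\bigl((j-i)_+^3\bigr)_{i,j<n},\qquad V=\Bigl\{v\in\mathbb R^{n-1}:\ \sum_i v_i=\sum_i i\,v_i=0\Bigr\}.$$
For $v\in V$, the functions $\sum_iv_i(s-i)_+$ and $\sum_iv_i(i-s)_+$ coincide. Call this function $U_v(s)$. Since $(j-i)_+^3=6\int(s-i)_+(j-s)_+\,ds$,
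$$v'\cdot J^0v=6\int U_{v'}(s)\,U_v(s)\,ds\qquad(v,v'\in V).$$
The form defined by $J^0$ is therefore symmetric and positive definite on $V$, which has dimension $D$.

The same is true of $J=J^0-\eta I+\eta'\mathbf 1\mathbf 1^{\mathsf T}$, when $\eta>0$ is small. Because $J^0$ is strictly triangular, there is a positive vector $q^*$ with $J^0q^*<\eta q^*$. Choose $\eta'>0$ so small that $Jq^*<0$.

Define a linear value function by
$$f^0_i(\pi)=q_i^*\sum_{j<n}J_{ij}\pi_j-\Lambda\pi_i-q_i^*(Jq^*)_i\,\pi_n\quad(i<n),\qquad f_n^0=-\sum_{i<n}f^0_i .$$
For large $\Lambda$ all its cross derivatives are positive. At $q^*$, the corresponding excess demand $\hat z^0$ has the value $-\Lambda\mathbf 1$ and the derivative $J$.

Let the columns of $E$ be a basis of $V$ with $E^{\mathsf T}JE=I$. Let $e\ne0$ be orthogonal to $V$ and to $\mathbf 1$, and let $o=-\mathbf 1/(\Lambda(n-1))$. Introduce coordinates for prices and quantities by
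$$q=q^*+E\tau+se+to,\qquad (z_\tau,z_s,z_t)=(E^{\mathsf T}\hat z,\ e\cdot\hat z,\ o\cdot\hat z).$$
At $q^*$ the excess demand has coordinates $(0,0,1)$.

For a small $\rho$, let the prices allowing no profit be those satisfying
$$|\tau_j|\le\rho\ \ (j\le D),\qquad t\ge-\rho,\qquad t+|s|+\kappa(\tau)\le0. \tag{7}$$
We consider two choices of $\kappa$.

- With $\kappa(\tau)=|\tau|^2/2$, the technology is the convex cone polar to these prices.
- With each term $\tau_j^2/2$ replaced by its linear interpolant on a grid of mesh $h$, where $h$ divides $\rho$, the set (7) is given by $O(h^{-D})$ linear inequalities. Each inequality $\alpha\cdot q\le\beta$ is an activity $(\alpha,-\beta)$.

In either case the point $(\tau,s,t)=(0,0,-\rho/2)$ is interior to (7). The Production Assumption therefore holds with a constant independent of $h$.

Let $q(\tau)$ be the point with $s=0$ and $t=-|\tau|^2/2$, and put
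$$\Psi(\tau)=z_\tau(q(\tau))-z_t(q(\tau))\,\tau .$$
For the demand $z^0$, this function, $\Psi^0$, vanishes at the origin. So does its derivative, which is $E^{\mathsf T}JE-I$.

Let $\chi(q)$ be a smooth cutoff equal to one when all the coordinates $\tau_j,s,t$ are at most $\rho$ in absolute value, and to zero when one exceeds $2\rho$. Given a test field $g$, set
$$\hat z=\hat z^0+\chi\,E(E^{\mathsf T}E)^{-1}\bigl(\gamma g(\tau/\rho)-\Psi^0(\tau)\bigr).$$
Complete the definition by Walras's law and homogeneity. The derivatives of $f$ change by $O(\rho+\gamma/\rho)$. Fixing $\rho$, and then $\gamma$, sufficiently small, we retain the Demand Assumption uniformly in $g$, and we have $z_t>|z_s|+\frac12$ on (7). Only $z_\tau$ has been altered, so that
$$\Psi(\tau)=\gamma g(\tau/\rho)\qquad\text{on }[-\rho,\rho]^D.$$

With the smooth choice of $\kappa$ and $g=0$, the vector $\hat z(q(\tau))$ is normal to (7) at $q(\tau)$ for every $\tau$ in this cube. All of these points are equilibria. This completes the proof of (c).

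With the piecewise linear choice, take $h$ of the order of $\varepsilon$, and consider an $\varepsilon$-equilibrium with plan $y$. Its prices maximize $\hat y\cdot q$ over (7). Since $y_t>|y_s|$, they satisfy $s=0$ and $t=-\kappa(\tau)$, and $\tau$ maximizes $y_\tau\cdot\tau-y_t\kappa(\tau)$ over the cube.

The subgradients of $\kappa$ are within $O(h)$ of $\tau$, and the prices are within $O(h^2)$ of $q(\tau)$. Hence $\Psi(\tau)$ is within $O(\varepsilon)$ of the normal cone of the cube at $\tau$. By (5), this forces $|g(\tau/\rho)|=O(\varepsilon)$. Lemma 6 now gives the second statement of (b), and Theorem 1 is proved. ∎

### Activities with a single input

With $k=2$, the first example shows that activities combining two inputs can already produce a continuum of equilibria. Joint outputs, on the other hand, cause no difficulty by themselves.

**Theorem 2.** *Let the Demand and Production Assumptions hold, and suppose that each activity has only one input. Then equilibrium prices are unique up to scale. An $\varepsilon$-equilibrium can be found deterministically with $O(n^2\log(nK/\varepsilon))$ evaluations, the implied constant being absolute.*

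*Proof.* We extend to this setting the inequality that underlies [1] and [5]. Let $\pi^*=(q^*,1)$ be an equilibrium, let $\pi=(q,1)$ with $q\in P$, and put $r_j=\pi_j^*/\pi_j$.

For $t$ strictly between $r_{\min}$ and $r_{\max}$, let $S=\{j:r_j>t\}$. The function $\sum_{j\in S}f_j$ has derivative at least $1/K$ in each price outside $S$, and at most $-1/K$ in each price in $S$. Therefore
$$\sum_{j\in S}\bigl(t f_j(\pi)-f_j(\pi^*)\bigr)\ \ge\ \frac1K\sum_j|\pi_j^*-t\pi_j|\ \ge\ \frac{r_{\max}-r_{\min}}{KR}.$$
Divide by $t\le R^2$ and integrate. Using $\sum_jf_j=0$ and $r_n=1$, we obtain
$$\pi^*\cdot z(\pi)\ \ge\ \sum_jf_j(\pi^*)\log r_j+\frac{|q-q^*|^2}{nKR^5}.$$

Consider an activity used at the equilibrium. Let $i$ be its input, and let $\beta_j$ be the shares of its outputs in its revenue at $\pi^*$. Since it makes no profit at $\pi$, we have $\sum_j\beta_j/r_j\le1/r_i$. Concavity of the logarithm gives $\sum_j\beta_j\log r_j\ge\log r_i$. Adding over the activities, weighted by revenue, shows that $\sum_jf_j(\pi^*)\log r_j\ge0$. By Walras's law,
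$$(q^*-q)\cdot\hat z(\pi)=\pi^*\cdot z(\pi)\ \ge\ \frac{|q-q^*|^2}{nKR^5}. \tag{8}$$
At any equilibrium $\pi$ the left side is nonpositive, which proves uniqueness.

For the computation, apply the ellipsoid method to the ball of radius $\rho$ about $q^*$. Given the center $a$ of the current ellipsoid, let $q$ be the nearest point of $P$. If $|a-q|>\rho$, the ball lies in the half-space through $a$ with inward normal $q-a$.

Otherwise evaluate $F$ at $q+\hat z(\pi)$, and stop if Lemma 1 yields an $\varepsilon$-equilibrium. The constants of that lemma, like $L$, are polynomial in $n$ and $K$. If the test fails, we therefore have $|q-q^*|\ge\varepsilon/(nK)^{O(1)}$. For a suitable $\rho=\varepsilon^2/(nK)^{O(1)}$, inequality (8) then places the ball in the half-space through $a$ with inward normal $\hat z(\pi)$.

The initial ellipsoid may be a ball of radius $nR$, and each cut reduces its volume by a factor $e^{-1/(2n)}$ or better. The process must stop within $O(n^2\log(nR/\rho))$ steps. ∎

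The exponents of Theorem 1 have been established for uniformly strict gross substitutes, with constants depending on $n$ and $K$. The argument does not decide whether they remain correct when cross effects are allowed to vanish. Nor does it describe how the cost passes from one exponent to the other as the number of activities grows with the accuracy demanded.
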